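# Stationary Points in the Coefficient Control of a Planar Obstacle Problem: Compactness and Its Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first order optimality system for the control of a planar obstacle problem by a matrix valued coefficient. Simon and Wollner showed that, for global minimizers of the regularized problems, $H$-convergence of the controls improves to strong convergence. We ask whether stationarity is enough for this conclusion. The answer depends on the contrast $\Lambda=q_{\max}/q_{\min}$ of the control bounds. It is positive if $\Lambda\le 3$. It is negative for all sufficiently large $\Lambda$: for suitable bounded data there are uncountably many stationary controls that are discontinuous at every point of a disc, and a sequence of them $H$-converges to a control that is not stationary. For every $\Lambda$, strong convergence is restored by adding the inner variation equation, which holds at all $L^2$-local minimizers of the regularized problems.

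## 1. Introduction

Control in the leading coefficient of an elliptic problem is not stable under weak convergence, and is usually treated by $H$-convergence, see, e.g., [1] and the survey [2]. For matrix valued controls with an $L^2$ Tikhonov term, Deckelnick and Hinze [3] observed that minimality turns $H$-convergence into strong convergence. Simon and Wollner [15], see also [9], used this bootstrapping argument to pass to the limit in the optimality system of a regularized obstacle problem.

That argument compares values of the objective, so it applies to minimizers. The problem is not convex, and a method that solves the optimality system can only be expected to find stationary points. We therefore ask whether the optimality system itself forces $H$-convergent controls to converge strongly. The system is elliptic and admits no simple laminates, see Lemma 3.2, so no elementary counterexample is available.

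We show that the answer is positive if $q_{\max}/q_{\min}\le3$ and, for suitable bounded data, negative if this ratio is large. We do not determine the critical ratio. We also show that the answer is positive for every ratio if the stationary points satisfy the equation obtained from inner variations. We are not aware of earlier results on this question.

The proofs treat the projection formula for the control as a differential inclusion for $4\times2$ matrices. The positive results use compensated compactness in the manner of Tartar [18] and Šverák [16], together with two new pointwise inequalities. Inner variations are known to obstruct oscillating solutions of polyconvex problems, see [4], and recent regularity and compactness results for special polyconvex energies can be found in [7, 8].

The negative result uses convex integration, following Müller and Šverák [13], Székelyhidi [17], and the Baire category method of Kirchheim [10]. Laminates of infinite rank were used in conductivity by Nesi and Milton [14]. In [13, 17] the integrand is designed to accommodate a chosen configuration of matrices. Here the nonlinearity is prescribed, and the main task is to find laminates in it. We obtain them in the limit of infinite contrast, where rotations degenerate to shears.

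Section 2 states the optimality system and derives the inner variation equation. Section 3 contains the pointwise inequalities, and Section 4 proves strong convergence. Section 5 constructs the laminates, which are turned into stationary points in Section 6.

## 2. Stationary Points of the Regularized Problem

We use the setting of [15]. Let $\Omega\subset\mathbb R^2$ be a bounded Gröger-regular domain, $f\in L^\infty(\Omega)$, $u_d\in L^2(\Omega)$, $\alpha>0$, and let the obstacle $\psi<0$ be constant. For $0<q_{\min}<q_{\max}$ set
$$Q^{\rm ad}=\{q\in L^2(\Omega;\mathbb R^{2\times2}_{\rm sym}) \mid q_{\min}I\preccurlyeq q\preccurlyeq q_{\max}I\text{ a.e.}\},\qquad \Lambda=q_{\max}/q_{\min}.$$
The regularized problem is
$$\min_{q\in Q^{\rm ad},\,u\in H^1_0(\Omega)} J(q,u)=\tfrac12\|u-u_d\|^2+\tfrac\alpha2\|q\|^2\quad\text{s.t.}\quad-\nabla\cdot(q\nabla u)+r_\gamma(u)=f.\tag{$P_\gamma$}$$
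The penalty $r_\gamma$ is the smoothing of $-\gamma\max(\psi-u,0)$ from [15, Assumption 3.1]. It is nondecreasing, has bounded first and second derivatives, and vanishes for $u\ge\psi$.

**Definition 2.1.** A control $q\in Q^{\rm ad}$ is *$\gamma$-stationary* if there are $u,p\in H_0^1(\Omega)$ with
$$\begin{aligned}-\nabla\cdot(q\nabla u)&=f_\gamma:=f-r_\gamma(u),\\ -\nabla\cdot(q\nabla p)&=g_\gamma:=u-u_d-r_\gamma'(u)p,\\ q&=P_{\rm ad}\big(\alpha^{-1}\operatorname{sym}(\nabla u\otimes\nabla p)\big)\quad\text{a.e.}\end{aligned}\tag{2.1}$$
Here $P_{\rm ad}$ is the orthogonal projection onto the admissible matrices.

This is the system of [15, Proposition 3.9 and Remark 3.11]. The first two equations determine $u$ and $p$ uniquely from $q$.

We use the following facts from [15, Lemmas 3.5, 3.6, 3.12 and 4.1]. There is $\ell>2$ such that $u$, $f_\gamma$ and $p$ are bounded in $W_0^{1,\ell}$, $L^2$ and $H_0^1$, respectively, independently of $q$ and $\gamma$. If $\gamma_k\to\infty$ and $q_k\overset H\to\bar q$, then the states converge uniformly to the solution $\bar u$ of the obstacle problem with coefficient $\bar q$. We also recall from [1] that $Q^{\rm ad}$ is $H$-compact, that $H$-limits are local, and that convergence in measure implies $H$-convergence to the same limit.

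Local minimizers satisfy one further equation.

**Proposition 2.2.** *Let $q$ be a local minimizer of $(P_\gamma)$ with respect to the $L^2$ norm. Then*
$$-\nabla\cdot T=f_\gamma\nabla p+g_\gamma\nabla u\quad\text{in }\mathcal D'(\Omega),\tag{2.2}$$
*where*
$$T=\nabla u\otimes q\nabla p+\nabla p\otimes q\nabla u-\Big(q\nabla u\cdot\nabla p-\tfrac\alpha2\big(|q|^2-|q_{\min}I|^2\big)\Big)I .$$

*Proof.* Let $\phi\in C_c^\infty(\Omega;\mathbb R^2)$, and let $q_\varepsilon,\hat u,\hat p$ be the compositions of $q,u,p$ with $({\rm id}+\varepsilon\phi)^{-1}$. Then $q_\varepsilon\in Q^{\rm ad}$ and $q_\varepsilon\to q$ in $L^2$. By a change of variables, $\hat u$ and $\hat p$ satisfy the state and adjoint equations for $q_\varepsilon$ up to residuals of order $\varepsilon$ in $H^{-1}$. By monotonicity, the state $u_\varepsilon$ of $q_\varepsilon$ satisfies $\|u_\varepsilon-\hat u\|_{H^1}=O(\varepsilon)$.

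With $L(q,u,p)=J(q,u)-(q\nabla u,\nabla p)+(f-r_\gamma(u),p)$, Taylor expansion in $u$ gives
$$J(q_\varepsilon,u_\varepsilon)=L(q_\varepsilon,u_\varepsilon,\hat p)=L(q_\varepsilon,\hat u,\hat p)+O(\varepsilon^2).$$
We change variables in the terms containing $q_\varepsilon$ and differentiate the others directly. The derivative at $\varepsilon=0$ is $\int_\Omega T:D\phi-(f_\gamma\nabla p+g_\gamma\nabla u)\cdot\phi$, and it vanishes by minimality. ∎

Replacing $(q,u,p)$ by $(q/q_{\min},\,u/(\sqrt\alpha\,q_{\min}),\,p/\sqrt\alpha)$, and rescaling the data and the penalty accordingly, we assume from now on that $q_{\min}=\alpha=1$ and $q_{\max}=\Lambda$.

## 3. The Projection Formula as a Differential Inclusion

We write $\xi^\perp=(-\xi_2,\xi_1)$ and $\xi\wedge\eta=\xi_1\eta_2-\xi_2\eta_1$. The rows of a matrix in $\mathbb R^{4\times2}$ are always called $\xi,\sigma^\perp,\eta,\tau^\perp$. Up to sign, its $2\times2$ minors are
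$$\xi\cdot\sigma,\quad\eta\cdot\tau,\quad\xi\cdot\tau,\quad\eta\cdot\sigma,\quad\xi\wedge\eta,\quad\sigma\wedge\tau .$$
For $Z=(\xi,\eta)\in\mathbb R^2\times\mathbb R^2$ let $q(Z)=P_{\rm ad}(\operatorname{sym}\xi\otimes\eta)$, and let $M(Z)$ be the matrix with $\sigma=q(Z)\xi$ and $\tau=q(Z)\eta$. The map $M$ is locally Lipschitz. Its range is a closed set $\mathcal K\subset\mathbb R^{4\times2}$.

We call $Z$ *degenerate* if $\xi=0$ or $\eta=0$. Otherwise, let $\nu=(\cos\theta,\sin\theta)$ span the bisector of $\xi$ and $\eta$, and let $s=(|\xi|/|\eta|)^{1/2}$. Then
$$\xi=s(v\nu+w\nu^\perp),\qquad\eta=s^{-1}(v\nu-w\nu^\perp)$$
with $(v,w)\neq0$. Since $\operatorname{sym}\xi\otimes\eta=v^2\nu\otimes\nu-w^2\nu^\perp\otimes\nu^\perp$, we obtain
$$q(Z)=I+(t-1)\nu\otimes\nu,\qquad t=\min(\Lambda,\max(1,v^2)),$$
and
$$T=\Phi\,(\nu\otimes\nu-\nu^\perp\otimes\nu^\perp)+hI,\qquad\Phi=tv^2+w^2,\qquad h=\tfrac12(t^2-1).\tag{3.1}$$
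Note that $0\le h\le\Phi/2$. For degenerate $Z$ we have $q(Z)=I$ and $T=0$, and we set $\Phi=h=0$.

Quantities belonging to a second point $Z'$ carry a prime. Put
$$N_1=(\xi-\xi')\cdot(\sigma-\sigma'),\qquad N_2=(\eta-\eta')\cdot(\tau-\tau').$$
For nondegenerate points, expansion gives
$$\begin{aligned}N_1&=s^2\Phi+s'^2\Phi'-ss'(A\cos\Delta+B\sin\Delta),\\ N_2&=s^{-2}\Phi+s'^{-2}\Phi'-(ss')^{-1}(A\cos\Delta-B\sin\Delta),\end{aligned}\tag{3.2}$$
where $\Delta=\theta'-\theta$, $A=(t+t')vv'+2ww'$ and $B=(1+t')v'w-(1+t)vw'$.

**Lemma 3.1.** *For each compact set of nondegenerate points there is $c>0$ such that, on this set,*
$$(ss')^{-1}N_1+ss'N_2\ge c|Z-Z'|^2 .$$

*Proof.* By (3.2), the left-hand side equals
$$\Big(\frac s{s'}+\frac{s'}s-2\Big)(\Phi+\Phi')+2(v\nu-v'\nu')\cdot(tv\nu-t'v'\nu')+2|w\nu^\perp-w'\nu'^\perp|^2 .$$
Since $t-1$ is a nonnegative nondecreasing function of $|v|$, the middle term is at least $2|v\nu-v'\nu'|^2$. Finally, $Z$ is a smooth function of $(s,v\nu,w\nu^\perp)$. ∎

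This determines the rank-one connections to $\mathcal K$.

**Lemma 3.2.** *Let $P\in\mathbb R^{4\times2}$ satisfy $\xi\cdot\sigma>0$ and $\eta\cdot\tau>0$, and let $d$ be a unit vector. There is exactly one $M=:\pi_dP$ in $\mathcal K$ with $Md=Pd$. It is nondegenerate and locally Lipschitz in $(P,d)$.*

*Proof.* Prescribing $M(Z)d$ means prescribing $\xi\cdot d$, $\eta\cdot d$, $\sigma\cdot d^\perp$ and $\tau\cdot d^\perp$. With the first two fixed, the map
$$Y=(\xi\cdot d^\perp,\eta\cdot d^\perp)\mapsto(\sigma\cdot d^\perp,\tau\cdot d^\perp)=(d^\perp\cdot q(Z)d^\perp)\,Y+O(1)$$
is continuous and coercive, hence onto.

For $M(Z)$ we have $|\xi|^2\le\xi\cdot\sigma=(\xi\cdot d)(\sigma\cdot d)+(\xi\cdot d^\perp)(\sigma\cdot d^\perp)$. Thus $|\xi|$ is comparable to the length of the first two entries of $Pd$. This length is positive because the first two rows of $P$ are independent. The same holds for $\eta$.

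Locally in $(P,d)$, all solutions therefore lie in a compact set of nondegenerate points. On this set $|N_i|\le C|(M-M')d|\,|Z-Z'|$, so Lemma 3.1 yields $|Z-Z'|\le C|(M-M')d|$. This gives uniqueness and the Lipschitz bound. ∎

The weights in Lemma 3.1 depend on both points, which prevents an application of the div-curl lemma. At small contrast, they can be frozen at one point.

**Lemma 3.3.** *Let $\Lambda\le3$ and let $Z'$ be nondegenerate. Then $s'^{-2}N_1+s'^2N_2>0$ for all $Z\ne Z'$.*

*Proof.* By the symmetry $(\xi,\eta)\mapsto(\lambda\xi,\eta/\lambda)$ we may assume $s'=1$. The eigenvalues of $q'$ relative to $q$ lie in $[\frac13,3]$. Simultaneous diagonalization of the two quadratic forms gives
$$|\xi\cdot(q+q')\xi'|\le\tfrac4{\sqrt3}(\xi\cdot q\xi)^{1/2}(\xi'\cdot q'\xi')^{1/2},\tag{3.3}$$
and likewise for $\eta$.

Suppose first that $3\Phi<\Phi'$, which includes degenerate $Z$. With $X=(\xi\cdot\sigma)^{1/2}+(\eta\cdot\tau)^{1/2}$, we get from (3.3)
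$$N_1+N_2\ge X^2-2\Phi+2\Phi'-\tfrac4{\sqrt3}X\sqrt{\Phi'}\ge\tfrac23\Phi'-2\Phi>0 .$$

Now let $3\Phi\ge\Phi'$. Using (3.3) for all angles $\Delta$ gives
$$A^2+B^2\le\tfrac{16}3\Phi\Phi'\le4\Phi(\Phi+\Phi').$$
Lemma 3.1 with $s=s'=1$ and $\Delta\in\{0,\pi\}$ gives $|A|\le\Phi+\Phi'$. With $S=s-1/s$, formula (3.2) reads
$$N_1+N_2=S^2\Phi+2(\Phi+\Phi')-\big[\sqrt{S^2+4}\,A\cos\Delta+SB\sin\Delta\big].$$
The square of the bracket is at most
$$4A^2+S^2(A^2+B^2)\le\big(S^2\Phi+2(\Phi+\Phi')\big)^2-S^4\Phi^2 .$$
This proves the claim if $S\neq0$. For $S=0$ it is Lemma 3.1. ∎

The tensor $T$ allows for an inequality without weights at every contrast. We denote by $(M|M')$ the $4\times4$ matrix formed by the columns of $M$ and $M'$.

**Lemma 3.4.** *For all $Z,Z'$,*
$$\mathcal D(Z,Z'):=\det(M|M')-\det(T-T')\ge0,$$
*and equality implies $q(Z)=q(Z')$.*

*Proof.* Laplace expansion gives
$$\begin{aligned}\det(M|M')={}&(\xi\cdot\sigma)(\eta'\cdot\tau')+(\eta\cdot\tau)(\xi'\cdot\sigma')-(\xi\cdot\tau)(\eta'\cdot\sigma')-(\eta\cdot\sigma)(\xi'\cdot\tau')\\&-(\xi\wedge\eta)(\sigma'\wedge\tau')-(\sigma\wedge\tau)(\xi'\wedge\eta').\end{aligned}\tag{3.4}$$
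If $Z'$ is degenerate, this is nonnegative, and $\mathcal D\ge\Phi^2-h^2\ge\frac34\Phi^2$. Equality then forces $Z$ to be degenerate too, so that $q=q'=I$.

Let both points be nondegenerate. We choose the signs of $\nu,\nu'$ so that $v,v'\ge0$, and put $y=\sqrt t\,v$ and $\zeta=y+iw$. Then $\Phi=|\zeta|^2$ and
$$\xi\cdot\sigma=s^2\Phi,\quad\eta\cdot\tau=s^{-2}\Phi,\quad\xi\cdot\tau=\eta\cdot\sigma=y^2-w^2,\quad\xi\wedge\eta=-2vw,\quad\sigma\wedge\tau=-2tvw .$$
By (3.1), $-\det(T-T')=(\Phi-\Phi')^2+4\Phi\Phi'\sin^2\Delta-(h-h')^2$. Altogether,
$$\mathcal D=\Phi\Phi'\Big[\Big(\frac s{s'}-\frac{s'}s\Big)^2+4\sin^2\Delta\Big]+|\zeta^2-\zeta'^2|^2-E,$$
where $E=(h-h')^2+4(\sqrt t-\sqrt{t'})^2vv'ww'$.

Observe that $t=\min(\Lambda,\max(1,y))$. Hence $|h-h'|\le\frac12|y^2-y'^2|$, and $1\le t/t'\le y/y'$ whenever $y\ge y'>0$. The latter implies
$$(\sqrt t-\sqrt{t'})^2vv'=yy'\Big(\sqrt{t/t'}+\sqrt{t'/t}-2\Big)\le\sqrt{yy'}\,(\sqrt y-\sqrt{y'})^2\le\tfrac14(y-y')^2 .$$
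Therefore
$$E\le\tfrac14(y-y')^2\big((y+y')^2+(w+w')^2\big)\le\tfrac14|\zeta^2-\zeta'^2|^2,$$
and $\mathcal D\ge0$. Equality gives $\sin\Delta=0$ and $\zeta=\pm\zeta'$. Thus $\nu=\pm\nu'$ and $t=t'$. ∎

## 4. Strong Convergence of Stationary Controls

We can now prove the conclusion of the bootstrapping argument without using minimality.

**Theorem 4.1.** *Let $\gamma_k\to\infty$, let $q_k$ be $\gamma_k$-stationary with state $u_k$ and adjoint $p_k$, and let $q_k\overset H\to\bar q$. Assume that*

*(a) $\Lambda\le3$, or*

*(b) each $(q_k,u_k,p_k)$ satisfies (2.2).*

*Then $q_k\to\bar q$ in $L^m(\Omega)$ for all $m<\infty$, and $u_k\to\bar u$ in $H_0^1(\Omega)$. Every weak accumulation point $\bar p$ of $p_k$ satisfies the projection formula in (2.1) with $\bar q$ and $\bar u$, as well as $-\nabla\cdot(\bar q\nabla\bar p)=\bar u-u_d$ in $\{\bar u>\psi\}$.*

*Proof.* We show that every subsequence of $q_k$ has a further subsequence converging in measure. The limit is then $\bar q$.

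We begin with the contact set $\{\bar u=\psi\}$. By the div-curl lemma, $q_k\nabla u_k\cdot\nabla u_k\rightharpoonup\bar q\nabla\bar u\cdot\nabla\bar u$ in $L^{\ell/2}(\Omega)$. Since $\nabla\bar u=0$ a.e. on the contact set, $\nabla u_k\to0$ in $L^2$ there. Hence $\nabla u_k\otimes\nabla p_k\to0$ and $q_k\to I$ in $L^1$ on this set.

On each compact subset of $\{\bar u>\psi\}$, the penalty terms vanish for large $k$. By Meyers' estimate [11], after decreasing $\ell>2$, the fields $Z_k=(\nabla u_k,\nabla p_k)$ are locally bounded in $L^\ell$ on $\{\bar u>\psi\}$. The rows of $M(Z_k)$ have curls that are locally bounded in $L^2$.

Let a subsequence of $Z_k$ generate a Young measure, and let $\mathfrak m$ be its value at a point. By the div-curl lemma, see [12, 18], at almost every point the $\mathfrak m$-mean of each $2\times2$ minor of $M$ is the corresponding minor of $\bar M=\int M\,d\mathfrak m$. It suffices to show that $q(Z)$ is constant on $\operatorname{supp}\mathfrak m$.

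Assume (a). If the minor $\xi\cdot\sigma$ or $\eta\cdot\tau$ of $\bar M$ vanishes, then $\mathfrak m$ is supported on degenerate points, where $q=I$. Otherwise both minors are positive, and we choose $M(Z')=\pi_d\bar M$ for some $d$. As $\bar M-M(Z')$ has rank at most one,
$$\int N_1\,d\mathfrak m(Z)=\int N_2\,d\mathfrak m(Z)=0 .$$
By Lemma 3.3, $\mathfrak m$ is the Dirac mass at $Z'$.

Assume (b). Then $\nabla\cdot T_k$ is locally bounded in $L^{m_0}$, where $1/m_0=1/2+1/\ell<1$. In particular, it is precompact in $H^{-1}_{\rm loc}$. In complex notation, (3.1) gives
$$2\bar\partial\big(\Phi_ke^{-2i\theta_k}\big)=-2\partial h_k+(\nabla\cdot T_k)_1-i(\nabla\cdot T_k)_2 .$$
Here $h_k$ is bounded in $L^\infty$ and $\Phi_k$ in $L^1$. The interior Calderón–Zygmund estimate and the embedding $W^{1,m_0}\subset L^\ell$ show that $T_k$ is locally bounded in $L^\ell$. So the div-curl lemma also gives $\int\det T\,d\mathfrak m=\det\int T\,d\mathfrak m$. Together with (3.4), this yields
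$$\iint\mathcal D\,d\mathfrak m\,d\mathfrak m=\det(\bar M|\bar M)-2\Big(\int\det T\,d\mathfrak m-\det\int T\,d\mathfrak m\Big)=0 .$$
By Lemma 3.4, $q$ is constant on $\operatorname{supp}\mathfrak m$.

In both cases $q_k\to\bar q$ in measure, and hence in every $L^m$ with $m<\infty$. Since $f_{\gamma_k}$ is precompact in $H^{-1}$, testing with $u_k-\bar u$ gives $u_k\to\bar u$ in $H_0^1$. If $p_k\rightharpoonup\bar p$, then $\nabla u_k\otimes\nabla p_k\rightharpoonup\nabla\bar u\otimes\nabla\bar p$ in $L^{m_0}$. We can thus pass to the limit in the variational inequality defining $P_{\rm ad}$, and in the adjoint equation on $\{\bar u>\psi\}$. ∎

## 5. Laminates at Large Contrast

For $P\in\mathbb R^{4\times2}$ with $\xi\wedge\eta\ne0$, let $q[P]$ be the matrix with $q[P]\xi=\sigma$ and $q[P]\eta=\tau$. It is symmetric on the seven-dimensional manifold
$$\mathcal L=\{P\mid\xi\cdot\tau=\eta\cdot\sigma,\ \ \xi\wedge\eta<0,\ \ \xi\cdot\sigma>0,\ \ \eta\cdot\tau>0\}.$$
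A *move* of length $\mu>0$ replaces $P\in\mathcal L$ by
$$P'=P+\mu(P-M)\in\mathcal L,\qquad\text{where }M\in\mathcal K\cap\mathcal L\text{ and }\operatorname{rank}(P-M)=1 .$$
Thus $P$ is a laminate of $M$ and $P'$, with weight $(1+\mu)^{-1}$ on $P'$. Minors are affine along rank-one lines. Hence the equation defining $\mathcal L$ holds automatically for $P'$, and the *segment* $[M,P']$ of the move lies in $\mathcal L$. A *chain* is a succession of moves. Our aim is to find infinite chains that stay in a compact set.

We will change coordinates twice, using the following observation. The graph of $P$ is a plane in $\mathbb R^6$. A rank-one line corresponds to a pencil of planes that contain a fixed line and lie in a fixed three-dimensional space. Writing the planes as graphs over another pair of coordinates therefore preserves rank-one segments, provided the minor in the denominator does not vanish on them. The length of a move is multiplied by a quotient of two values of this minor.

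We call the matrices
$$P(v,w,V,W)=\begin{pmatrix}v&w\\-W&V\\v&-w\\W&V\end{pmatrix},\qquad v,w,V,W>0,$$
*aligned*. They belong to $\mathcal L$, and they belong to $\mathcal K$ exactly if $V=tv$ and $W=w$. The sets $\mathcal K$ and $\mathcal L$, and the notion of a move, are invariant under
$$G_{s,\theta}P=\operatorname{diag}(s,s,s^{-1},s^{-1})\,P\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix}.$$
They are also invariant under the *mirror*, which exchanges $(\xi,\sigma)$ with $(\eta,\tau)$ and reflects these four vectors in the first axis. The mirror fixes each aligned matrix and conjugates $G_{s,\theta}$ to $G_{1/s,-\theta}$.

**Proposition 5.1.** *There is $\Lambda_0$ such that, for every $\Lambda\ge\Lambda_0$, there is a nonempty compact set $\mathcal C$ of aligned matrices, disjoint from $\mathcal K$, with the following property. Each point of $\mathcal C$ has a neighborhood in $\mathcal L$ on which one can choose, continuously in the starting point, a chain of seven moves ending in $\bigcup_{s,\theta}G_{s,\theta}\mathcal C$. One of its matrices $M$ has $t=\Lambda$, and another has $t=\Lambda/4$.*

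*Proof.* **Step 1: The limit of infinite contrast.** Put $\delta=\Lambda^{-1/2}$ and apply the linear map
$$P\mapsto\delta^2\operatorname{diag}(1,\delta,1,\delta)\,P\operatorname{diag}(\delta^{-1},1).$$
It preserves ranks, $\mathcal L$ and the set of aligned matrices, and it commutes with the mirror. The symmetry $G_{s,\delta\Theta}$ becomes
$$G^\delta_{s,\Theta}P=\operatorname{diag}(s,s,s^{-1},s^{-1})\,P\begin{pmatrix}\cos\delta\Theta&\delta\sin\delta\Theta\\-\delta^{-1}\sin\delta\Theta&\cos\delta\Theta\end{pmatrix}.$$
This extends smoothly to $\delta=0$, where the last factor is a shear.

We label the aligned matrices as $P_{k,z}$, with $k=w/V>0$ and $z=(v,W/k,1/V)\in(0,\infty)^3$. Set
$$F(v)=\min(v^3,v),\qquad\Gamma(v)=\big(v,F(v),1/F(v)\big),$$
$$\Sigma_\delta=\{G^\delta_{s,\Theta}P_{k,z}\},\qquad\mathcal K_\delta=\{G^\delta_{s,\Theta}P_{k,\Gamma(v)}\mid v>\tfrac14\}.$$
For $0<\delta\le\frac14$, the set $\mathcal K_\delta$ lies in the image of $\mathcal K$, and its points have $t=\Lambda\min(v^2,1)$.

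We construct moves at $\delta=0$, with $M\in\mathcal K_0$. We call such a move *stable* if $M$ extends to a continuous function of $(P,\delta)$ nearby, with values in $\mathcal K_\delta$ and with $\operatorname{rank}(P-M)=1$.

**Step 2: Coordinates.** Let $P$ have columns $n,m\in\mathbb R^4$, with $m_2>0$. Exchanging the second independent variable with the second dependent variable turns $P$ into $\begin{pmatrix}b&a\\\omega&\beta\end{pmatrix}$, where
$$a=\frac{(m_1,m_3,m_4)}{m_2},\qquad b=(n_1,n_3,n_4)-n_2a,\qquad\beta=\frac1{m_2},\qquad\omega=-\frac{n_2}{m_2}.$$
Until the last move of Step 5, lengths are measured in these coordinates. The shear adds $\Theta$ to $\omega$ and leaves the *reduced coordinates* $(a,b,\beta)$ unchanged. For $G^0_{s,\Theta}P_{k,z}$ these are
$$a=\Big(k,-\frac k{s^2},\frac1{s^2}\Big),\qquad b=\Big(s(z_1+k^2z_2),\ \frac{z_1-k^2z_2}s,\ \frac{2kz_2}s\Big),\qquad\beta=\frac{z_3}s.\tag{5.1}$$
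The equation of $\mathcal L$ becomes $b_2=b_1a_3-b_3a_1$, and its inequalities involve only reduced coordinates. By (5.1), $\Sigma_0$ is a hypersurface of $\mathcal L$, regularly parametrized by $(s,\Theta,k,z)$. Locally it is the zero set of
$$\chi=a_2+a_1a_3=(m_1m_4+m_2m_3)/m_2^2 .$$
The mirror reverses the sign of $\chi$.

On $\mathcal K_0$ the coordinate $\omega$ is free. To connect $P$ to a point $M\in\mathcal K_0$, it is therefore enough to find parameters $(s_M,k_M,v_M)$ and $c\in\mathbb R$ with
$$b_M+ca_M=b+ca.\tag{5.2}$$
The remaining equation $\omega_M+c\beta_M=\omega+c\beta$ determines $\Theta_M$. If (5.2) has an invertible Jacobian with respect to three of the unknowns, then so does the full system after adding $\Theta_M$. The move is then stable by the implicit function theorem.

**Step 3: Short moves.** Let $P^*=P_{k,z}$ with $\frac12<z_1<1$ and $z_2\ne F(z_1)$. For $c=c_*:=-kz_2$, equation (5.2) has the solution
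$$s_M=1,\qquad v_M=z_1,\qquad k_M=kz_2/F(z_1)\ne k .$$
At this solution, the derivatives of its left-hand side with respect to $s_M$, $k_M$ and $v_M$ are
$$(v_M+k_M^2F)(1,-1,0),\qquad F\,(k_M,-k_M,2),\qquad(1+k_M^2F',\ 1-k_M^2F',\ 2k_MF'),$$
with $F$ and $F'$ evaluated at $v_M$. They are linearly independent. Fix $c\ne c_*$ close to $c_*$. We obtain a stable move with $k_M\ne k$.

This move has $s_M\ne1$. Indeed, if $s_M=1$, the third equation in (5.2) gives $k_MF(v_M)=kz_2$. The difference of the first two then gives $(c-c_*)(k_M-k)=0$, which is false.

Along the move, $\chi$ is a quadratic polynomial in $\mu$ that vanishes at $\mu=0$ and $\mu=-1$. Hence
$$\chi=\mu(1+\mu)(k-k_M)(1-s_M^{-2}).$$
So the move leaves $\Sigma_0$ transversally, and its mirror image leaves on the other side. By continuity and shear invariance, we obtain the following consequence. If the reduced coordinates of $P\in\mathcal L$ are close to those of $P^*$ and $\chi(P)\neq0$, then a stable move of small length takes $P$ to $\Sigma_0$ and meets it transversally.

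**Step 4: Long moves.** Let $P^*=P_{k,z}$ be any aligned matrix, and fix $v>\frac14$ with
$$e:=(v-z_1)+k^2\big(F(v)-z_2\big)\ne0.\tag{5.3}$$
For $P$ with reduced coordinates near those of $P^*$, we set $v_M=v$ and solve
$$a_M-a+\kappa(b_M-b)=0\tag{5.4}$$
for $(s_M,k_M,\kappa)$. At $P^*$, a solution is $(1,k,0)$. There, the derivatives with respect to $s_M$ and $k_M$ span the plane orthogonal to $\nabla\chi=(1,1,k)$. The derivative with respect to $\kappa$ is $b_M-b$, and $\nabla\chi\cdot(b_M-b)=2e$. Thus (5.4) is solvable near $P^*$, with invertible Jacobian.

Since $a=a_M+\kappa(b_M-b)$ and $\chi(M)=0$, we have $\chi(P)=\kappa(2e+o(1))$. If $\chi(P)\ne0$, then $\kappa\ne0$, and (5.4) is (5.2) with $c=1/\kappa$. This gives a stable move.

Fix its length $\mu$ so that $\tilde z=z+\mu(z-\Gamma(v))$ has positive entries. As the reduced coordinates of $P$ tend to those of $P^*$, the reduced coordinates of the endpoint $P'$ tend to those of $P_{k,\tilde z}$, because (5.1) is affine in $z$. Moreover,
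$$\chi(P')=(1+\mu)\kappa(2e+o(1))\ne0 .$$
Long moves can therefore be performed in succession.

**Step 5: The cycle.** The points
$$\Gamma(3)=(3,3,\tfrac13),\quad\Gamma(2)=(2,2,\tfrac12),\quad\Gamma(1)=(1,1,1),\quad\Gamma(\tfrac12)=(\tfrac12,\tfrac18,8)$$
span a nondegenerate simplex $\mathcal T$. Its projection to the first two coordinates is the triangle with vertices $(\frac12,\frac18)$, $(1,1)$ and $(3,3)$. The section of this triangle at $z_1=\frac45$ is $[0.47,0.65]$, while $F(\frac45)=0.512$. Hence $\mathcal T$ has an interior point with $z_1=\frac45$ and $z_2=F(z_1)$.

Choose a ball $N$ around this point so small that $\frac12<z_1<1$ and $\frac18<z_2<1$ on $N$, and that $2z-z'\in\operatorname{int}\mathcal T$ for all $z,z'\in N$. Choose closed balls $N_\pm\subset N$, with centers $z_\pm$, on which $\pm(F(z_1)-z_2)>0$. Define
$$\mathcal C=\{P_{k,z}\mid1\le k\le2,\ z\in N_+\cup N_-\}.$$
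Since $z_2\ne F(z_1)$ on $\mathcal C$, this set does not meet the image of $\mathcal K$.

Let $P_{k,z}\in\mathcal C$. Put $z'=z_+$ if $k\le\frac32$, and $z'=z_-$ otherwise. The point $z=\frac12z'+\frac12(2z-z')$ is a convex combination of $z'$ and the four vertices of $\mathcal T$, with positive weights. We remove the vertices from this combination in the order $v=3,2,1,\frac12$. This leads from $z$ to $z'$, within $\mathcal T$, by four steps of the form $z\mapsto z+\mu(z-\Gamma(v))$ with $\mu>0$. Condition (5.3) holds at each step: both of its summands are positive in the first three steps and negative in the last.

We now perform seven moves.

1. A short move of small length $\varepsilon$ makes $\chi\ne0$.
2. Four long moves, with the values of $v$ and $\mu$ just found, lead to a point with $\chi\neq0$. Its reduced coordinates tend to those of $P_{k,z'}$ as $\varepsilon\to0$.
3. A short move returns transversally to $\Sigma_0$, at a point $G^0_{s,\Theta}P_{k'',z''}$, where $(k'',z'')\to(k,z')$ as $\varepsilon\to0$.
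4. Write $P_{k'',z''}=P(v,w,V,W)$. The last move is the image under $G^0_{s,\Theta}$ of the move with $M=P(v,W,F(v),W)$.

The two matrices in item 4 have the same first column. So this move is available for every small $\delta\ge0$, and for small lengths it stays among the aligned matrices. It changes $\log(w/V)$ at the initial rate $(F(z_1'')-z_2'')/V$. By the choice of $z'$, a sufficiently small fixed length takes $P_{k,z'}$, and all nearby aligned matrices, into the interior of $\mathcal C$ relative to the aligned matrices. We fix $\varepsilon>0$ so small that this applies to $P_{k'',z''}$.

The first six moves are stable, and the sixth meets $\Sigma_0$ transversally. By the implicit function theorem, the chain therefore persists continuously for all nearby starting points in $\mathcal L$ and all small $\delta$, with the length of the sixth move adjusted so that it ends on $\Sigma_\delta$. Since $\mathcal C$ is compact, one bound $\delta\le\delta_0$ serves for all its points. We put $\Lambda_0=\delta_0^{-2}$ and undo the map of Step 1. The long moves with $v=1$ and $v=\frac12$ have $t=\Lambda$ and $t=\Lambda/4$, respectively. ∎

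When these cycles are repeated, the angle $\theta$ stays in a compact group. The factor $s$ is controlled by the mirror.

**Lemma 5.2.** *Let $\Lambda\ge\Lambda_0$. There is a relatively open set $\mathcal U$ with $\mathcal C\subset\mathcal U\Subset\mathcal L$ such that each $P_0\in\mathcal U$ starts an infinite chain $P_j=P_{j-1}+\mu_j(P_{j-1}-M_j)$ with*
$$(M_j,P_j]\subset\mathcal U\quad\text{for all }j,\qquad\limsup_j\mu_j>0 .$$
*Both $t=\Lambda$ and $t=\Lambda/4$ occur among the $M_j$.*

*Proof.* Cover $\mathcal C$ by finitely many of the neighborhoods of Proposition 5.1, slightly shrunk. The segments of the corresponding chains lie in a compact subset of $\mathcal L$. Their lengths are bounded below, and their endpoints satisfy $|\log s|<\rho$ for some $\rho$.

Let $\mathcal B\Subset\mathcal L$ be an open set containing these segments, their mirror images, and the images of both under all $G_{s,\theta}$ with $|\log s|\le\rho$. Put
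$$\mathcal C'=\bigcup_{|\log s|<\rho,\ \theta\in\mathbb R}G_{s,\theta}\,\mathcal C .$$
Let $\mathcal U$ be the interior of the set of points from which a finite chain with segments in $\mathcal B$ leads to $\mathcal C'$.

We claim that $\mathcal C'\subset\mathcal U$. Let $G_{s,\theta}P\in\mathcal C'$ with $P\in\mathcal C$, and let the cycle from $P$ end with factor $s'$. Its mirror image also starts at $P$, and it ends with factor $1/s'$. One of $|\log(ss')|$ and $|\log(s/s')|$ is less than $\rho$. The image of the corresponding chain under $G_{s,\theta}$ ends in $\mathcal C'$, and so do the chains from nearby starting points. This proves the claim.

Next, let $[M,P']\subset\mathcal B$ be the segment of a move with $P'\in\mathcal U$, and let $P\in(M,P')$. Then $M=\pi_dP$ for some $d$, and $P'=P+\mu(P-\pi_dP)$ for some $\mu>0$. By Lemma 3.2, the same formula moves all points near $P$ into $\mathcal U$, with segments in $\mathcal B$. Hence $P\in\mathcal U$.

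Starting from $P_0$, we first go to $\mathcal C'$ and then repeat the cycles chosen above. Backward induction from each visit to $\mathcal C'$ shows that all half-open segments lie in $\mathcal U$. ∎

## 6. Failure of Strong Convergence

We now come to the main result.

**Theorem 6.1.** *Let $q_{\max}/q_{\min}\ge\Lambda_0$, and let $\Omega$, $\alpha$ and $\psi$ be as in Section 2. There are $f,u_d\in L^\infty(\Omega)$, a disc $D\Subset\Omega$, a number $c>0$ and an uncountable set $\mathcal S\subset Q^{\rm ad}$ with the following properties.*

*(i) Each $q\in\mathcal S$ is $\gamma$-stationary for every $\gamma>0$, and its state satisfies $u>\psi$.*

*(ii) Each $q\in\mathcal S$ has essential oscillation at least $c$ on every disc contained in $D$.*

*(iii) Some sequence in $\mathcal S$ $H$-converges to a control $q^0$ that is not $\gamma$-stationary for any $\gamma$. No subsequence of it converges in $L^1(\Omega)$.*

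We first choose the data. Fix $P^0\in\mathcal C$. On the unit disc, let $u^0$ and $p^0$ be the linear functions with gradients $\xi^0$ and $\eta^0$. At a boundary point with unit tangent $d$, we prescribe the exterior gradients by $\pi_dP^0$. By Lemma 3.2, they are Lipschitz along the circle and have the tangential components of $\xi^0$ and $\eta^0$.

Thus $u^0$ and $p^0$ have continuous extensions that are $C^{1,1}$ outside the disc and have these boundary gradients. Indeed, a Lipschitz jump $g(\vartheta)$ of the normal derivative is produced by adding $\int_0^{|x|-1}g(\vartheta+\lambda)\,d\lambda$, in polar coordinates. We cut the extensions off within the disc of radius $2$. We then translate and rescale, preserving gradients, so that the unit disc becomes a disc $D$ of small radius $r$ whose double lies in $\Omega$.

Outside $D$, define the fluxes $\sigma^0,\tau^0$ by $M(\nabla u^0,\nabla p^0)$. They are Lipschitz there, and their normal components on $\partial D$ agree with those given by $P^0$. Consequently,
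$$f:=-\nabla\cdot\sigma^0,\qquad u_d:=u^0+\nabla\cdot\tau^0$$
belong to $L^\infty(\Omega)$. In $D$ we have $f=0$ and $u_d=u^0$.

A *subsolution* is a continuous map $P:\overline D\to\mathcal U$ with rows $\nabla u,\sigma^\perp,\nabla p,\tau^\perp$ such that
$$\nabla\cdot\sigma=0,\qquad-\nabla\cdot\tau=u-u^0\quad\text{in }D,\tag{6.1}$$
and $(u,p,\sigma,\tau)=(u^0,p^0,\sigma^0,\tau^0)$ near $\partial D$. The constant $P^0$ is a subsolution. Extended by the exterior fields, each subsolution satisfies
$$-\nabla\cdot\sigma=f,\qquad-\nabla\cdot\tau=u-u_d\quad\text{in }\Omega.\tag{6.2}$$
Since $\mathcal U$ is bounded, $|u|\le Cr$ with $C$ independent of $r$ and of the subsolution. We fix $r$ with $Cr<|\psi|$.

**Lemma 6.2.** *Let $P$ be a subsolution, $B\subset D$ a disc and $\varepsilon>0$. There are subsolutions $P_j\rightharpoonup P$ in $L^2(D)$ with*
$$\int_D\operatorname{dist}(P_j,\mathcal K)<\varepsilon,\qquad\inf_B\operatorname{tr}q[P_j]<1+\tfrac13\Lambda,\qquad\sup_B\operatorname{tr}q[P_j]>1+\tfrac23\Lambda .$$

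*Proof.* **Step 1: Coordinates.** We use $y=(u,p)$ as independent variables. This makes the symmetry constraint linear, as in [5]. The map $x\mapsto y$ is a local $C^1$ diffeomorphism that is affine near $\partial D$. It is therefore a diffeomorphism onto a fixed ellipse $D'$. Let $X$ be its inverse, and set
$$S=\frac1{|\xi\wedge\eta|}\begin{pmatrix}\xi\cdot\sigma&\eta\cdot\sigma\\\xi\cdot\tau&\eta\cdot\tau\end{pmatrix}.$$
By a change of variables, (6.1) is equivalent to
$$-\nabla_y\cdot S=(0,g[X]),\qquad g[X]=(y_1-u^0(X))\,|\det DX|.\tag{6.3}$$

The pointwise map $P\mapsto(DX,S)$ is a diffeomorphism of $\mathcal L$ onto an open subset of $\mathbb R^{2\times2}\times\mathbb R^{2\times2}_{\rm sym}$, and we identify $\mathcal U$ with its image. This map is a change of graph coordinates, because the row vectors $\sigma^\perp DX$ and $\tau^\perp DX$ equal $-S_1^\perp$ and $-S_2^\perp$, where $S_1,S_2$ are the rows of $S$. Hence the segments of Lemma 5.2 become segments with directions of the form
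$$(a\otimes n,\ \lambda\,n^\perp\otimes n^\perp).\tag{6.4}$$
The lengths of the moves change by factors that are bounded above and below.

**Step 2: Oscillations.** We use perturbations $(D\phi,\operatorname{cof}D^2\varphi)$, with $\phi$ and $\varphi$ smooth and compactly supported. The second component is symmetric and divergence free.

Consider a segment in $\mathcal U$ with direction (6.4), and a constant value in its interior. Take
$$\phi=j^{-1}\zeta\,a\,H'(jn\cdot y),\qquad\varphi=j^{-2}\zeta\,\lambda H(jn\cdot y),$$
with a cutoff function $\zeta$, a suitable smooth periodic $H$, and large $j$. The perturbed field stays arbitrarily close to the segment. It equals the two endpoints on open sets whose volume fractions are arbitrarily close to the barycentric weights.

We iterate this along the first $N$ moves of the chain from Lemma 5.2, with each $M_i$ replaced by a nearby point of its segment. The weight left on the last point of the chain is at most $\prod_{i\le N}(1+\mu_i)^{-1}$, which tends to zero. So for every constant value in $\mathcal U$, there is a perturbation on a square whose result has compact range in $\mathcal U$ and arbitrarily small mean distance to $\mathcal K$. It also takes values arbitrarily close to points of $\mathcal K$ with $t=\Lambda$ and with $t=\Lambda/4$.

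Since $(DX,S)$ is continuous, the perturbation belonging to its value at a point can be used on every sufficiently small square around that point. Cover $D'$, up to a set of small measure, by finitely many disjoint closed squares of this kind, one of which lies in the image of $B$. In each square, repeat the perturbation periodically on $j^2$ subsquares.

This gives $\phi_j$ and $\varphi_j$, supported in a fixed compact set, such that $\phi_j\to0$ and $\nabla\varphi_j\to0$ uniformly. The fields $(DX+D\phi_j,\ S+\operatorname{cof}D^2\varphi_j)$ lie in a fixed compact subset of $\mathcal U$. They satisfy the required inequalities with a margin independent of $j$.

**Step 3: The right-hand side.** It remains to restore (6.3) by uniformly small corrections. Consider the two moments
$$\int_{D'}g[X]\,dy=\int_D(u-u^0)\,dx,\qquad\int_{D'}y_1g[X]\,dy=\int_Du(u-u^0)\,dx .$$
Their derivatives in a direction $\phi\in C_c^\infty(D';\mathbb R^2)$ are $\int_D\dot u$ and $\int_D(2u-u^0)\dot u$, where $\dot u=-\nabla u\cdot(\phi\circ X^{-1})$. These functionals are independent, because $\nabla u\neq0$ and $2u-u^0$ is not constant near $\partial D$. Choose two directions $\phi^1,\phi^2$ on which they have an invertible matrix.

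The moments of
$$X_j=X+\phi_j+c_1\phi^1+c_2\phi^2$$
are polynomials of degree at most three in $(c_1,c_2)$. By weak continuity of the determinant, they converge to the corresponding polynomials without $\phi_j$. Hence, for large $j$, there are $c_1,c_2\to0$ such that both moments of $e_j=g[X_j]-g[X]$ vanish. Moreover, $e_j\rightharpoonup0$ in $L^4$.

On the ellipse $D'$, the Bogovskiĭ operator is a linear right inverse of the divergence on functions of mean zero. It maps $L^4$ to $W_0^{1,4}$ and $W_0^{1,4}$ to $W_0^{2,4}$ continuously, and it preserves compactness of supports, see [6, Section III.3]. Use it to solve $\nabla\cdot U=e_j$. Since $\int U_1=-\int y_1e_j=0$, we can also solve $\nabla\cdot Y=U_1$. Then
$$R_j=\begin{pmatrix}-\partial_2Y_1&\partial_1Y_1\\\partial_1Y_1&U_2+\partial_1Y_2\end{pmatrix}$$
is symmetric and compactly supported, and $\nabla\cdot R_j=(0,e_j)$. It tends to zero weakly in $W^{1,4}$, and hence uniformly.

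For large $j$, the map $X_j$ and the matrix field $S+\operatorname{cof}D^2\varphi_j-R_j$ satisfy (6.3) and define a subsolution $P_j$ with the required inequalities. The inverses $y^j=X_j^{-1}$ converge uniformly with bounded gradients, so $Dy^j\rightharpoonup Dy$. Finally,
$$\sigma_j^\perp=-(S_1^\perp\circ y^j)\,Dy^j-\nabla\big((\partial_2\varphi_j)\circ y^j\big)+o(1)\rightharpoonup\sigma^\perp,$$
and likewise for $\tau_j$. ∎

*Proof of Theorem 6.1.* Let $\mathcal X$ be the weak closure of the subsolutions in $L^2(D)$. With the weak topology, it is a compact metrizable space. Its elements, extended by the exterior fields, satisfy (6.2) and $u>\psi$.

The identity map from $\mathcal X$ into $L^2(D)$ with the norm topology is a pointwise limit of continuous maps, namely of mollifications. Its points of continuity therefore form a residual set, see [10]. If $P$ is such a point, Lemma 6.2 provides subsolutions $P_j\rightharpoonup P$ with $\int_D\operatorname{dist}(P_j,\mathcal K)\to0$. The convergence is strong, so $P\in\mathcal K$ a.e. Together with (6.2) and $u>\psi$, this means that $q=q(\nabla u,\nabla p)$ solves (2.1) for every $\gamma$.

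Choose $c_0>0$ with $|\xi\wedge\eta|>c_0$ on $\overline{\mathcal U}$. For a disc $B\subset D$, let $\mathcal X_B$ consist of those $P\in\mathcal X$ whose means $\bar P_1,\bar P_2$ over some two discs in $B$ both satisfy $|\xi\wedge\eta|>c_0$, and
$$\operatorname{tr}q[\bar P_1]<1+\tfrac13\Lambda,\qquad\operatorname{tr}q[\bar P_2]>1+\tfrac23\Lambda .$$
This set is weakly open. It is dense by Lemma 6.2, since subsolutions are continuous.

Let $\mathcal X_*$ be the residual set of points of continuity that belong to $\mathcal X_B$ for all discs with rational center and radius. Let $\mathcal S$ be the set of the corresponding controls. Then (i) holds.

Suppose that $q\in\mathcal S$ satisfies $|q-q_*|\le\varepsilon$ a.e. on such a disc $B$, for a constant matrix $q_*$. Averaging $\sigma=q\xi$ and $\tau=q\eta$ gives $|q[\bar P_i]-q_*|\le C\varepsilon$, with $C$ independent of $q$ and $B$. Thus $\varepsilon$ is bounded below, which proves (ii).

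In particular, $\mathcal X_*$ contains no subsolution. Since both $\mathcal X_*$ and the subsolutions are dense, $\mathcal X$ has no isolated points, and the residual set $\mathcal X_*$ is uncountable. A control determines its state and its adjoint, so $\mathcal S$ is uncountable as well.

Finally, choose $P_k\in\mathcal X_*$ with $P_k\rightharpoonup P^0$. After passing to a subsequence, the controls $H$-converge to some $q^0\in Q^{\rm ad}$. By (6.2) and the definition of $H$-convergence, $q^0\nabla u^0=\sigma^0$ and $q^0\nabla p^0=\tau^0$. Hence $u^0$ and $p^0$ are the state and the adjoint of $q^0$ for every $\gamma$. Since $P^0\notin\mathcal K$, the projection formula fails on $D$.

If a subsequence of the controls converged in $L^1$, its limit would be $q^0$, and the states and adjoints would converge strongly in $H_0^1$. This would give $P^0\in\mathcal K$, a contradiction. This proves (iii). ∎

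**Remark 6.3.** By Theorem 4.1, all but finitely many members of the sequence in (iii) violate (2.2). So at large contrast, the necessary condition (2.2) is not a consequence of (2.1). The obstacle is inactive in Theorem 6.1, and the same controls are therefore stationary for the tracking problem without an obstacle. The constant $\Lambda_0$ comes from a compactness argument and is not explicit. Whether (2.2) is needed for $3<\Lambda<\Lambda_0$ remains open.
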